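\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\let\AA\relax
\DeclareMathOperator{\AA}{AA}
\DeclareMathOperator{\HV}{HV}
\DeclareMathOperator{\MAS}{MAS}
\DeclareMathOperator{\area}{area}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TG}{\mathrm{TG}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\UB}{\mathrm{UB}}
\newcommand{\EMmax}{\mathrm{EM}_{\mathrm{max}}}
\newcommand{\PND}{P_{\mathrm{ND}}}

\title{A translation proof of the optimality-gap certificate for hypervolume-based column-and-constraint generation}
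\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a bi-objective two-stage robust problem, a first-stage decision can be rated by the smallest hypervolume that its second stage achieves over all scenarios. Kager and Thielen maximize this value by column-and-constraint generation, using a master problem that divides the objective space into slabs. Their main theorem bounds the optimal value by the master value plus an explicit error term. We give a short, self-contained proof with the same error term. When a dominated region is moved to the right by one slab width, it is covered by the rectangles available to the master problem and one further rectangle, whose area is the error term. The same observation bounds the error of the epsilon-constraint method in the evaluation step. We deduce correctness and finite termination of the algorithm under the original conditions, together with an explicit bound on the number of iterations.
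\end{abstract}

\section{Introduction}\label{sec:intro}

Two-stage robust optimization~\cite{BGGN} models situations in which one part of a decision is taken under uncertainty and the other part after a \emph{scenario} has been observed. A common solution method is column-and-constraint generation (C\&CG)~\cite{ZZ}, which solves a \emph{master problem} over a growing subset of the scenarios. With two objectives, the outcome of the second stage is a set of nondominated points. Such a set can be rated by its \emph{hypervolume}~\cite{ZT}, the area that it dominates up to a reference point.

Kager and Thielen~\cite{KT} recently gave a C\&CG algorithm for maximizing the worst-case hypervolume. Their master problem fills each dominated region from the inside with rectangles of a common width~$w$. Their main theorem~\cite[Theorem~3.5]{KT} states that an optimal master solution $(\tilde x,\tilde z)$ encloses the optimal value $\OPT$ as follows:
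\[
\min_{s\in S}\HV^s_{\LB}(\tilde x)\;\le\;\OPT\;\le\;\tilde z+\EMmax .
\]
Here, $\HV^s_{\LB}(\tilde x)$ is any lower bound on the hypervolume of~$\tilde x$ in scenario~$s$, and $\EMmax$ is an explicit multiple of~$w$. The stopping criterion, the correctness, and the finite termination of the algorithm~\cite[Proposition~3.8]{KT} all rest on this certificate.

The proof in~\cite{KT} passes through an \emph{error margin}, defined from an optimal solution of a single-scenario master problem and an auxiliary optimization problem for the last slab. The hypervolume is written as an integral, and its deviation from a Riemann sum is estimated separately on a boundary strip, on the inner slabs, and on the last slab. A further case analysis compares the error margin with~$\EMmax$. The error of the evaluation step requires another argument, which locates the points that this step misses.

In this paper, we replace both error analyses by one set inclusion and the translation invariance of area. Section~\ref{sec:fund} presents the setting and this inclusion; Section~\ref{sec:alg} states the algorithm and proves its guarantees; Section~\ref{sec:concl} concludes. No result of~\cite{KT} is used in the proofs.

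\paragraph{Contributions}
The algorithm is that of~\cite{KT}, without changes. We contribute the following to its analysis:
\begin{itemize}
\item A proof of the certificate (Theorem~\ref{thm:bounds}) that needs no error margin, no auxiliary problem, no integral representation, and no separate estimates at the two ends of the decomposition.
\item A derivation of the evaluation error (Lemma~\ref{lem:eps}) from the same inclusion.
\item A direct termination proof (Proposition~\ref{prop:term}) that also shows the number of refinements to be at most logarithmic in the ratio of the initial error term to the slack in the termination condition.
\end{itemize}

\subsection{Related literature}

To our knowledge, \cite{KT} contains the only previous proof of these guarantees, and we keep several of its elementary steps. These are the slab-by-slab construction of master solutions, the containment of the activated rectangles in the dominated region, the deduction of correctness from the certificate, Inequality~\eqref{eq:refine} below, and the deduction of Corollary~\ref{cor}. The error margin of~\cite{KT} is itself motivated by extending the activated steps by one slab width. We do not reprove the finer, decision-dependent estimates of~\cite[Lemma~2.4 and Proposition~3.3]{KT}, since neither the algorithm nor the statements of its guarantees involve them. The principle of alternating between new scenarios and a more accurate master problem appears in the inexact C\&CG method of Tsang et al.~\cite{TSC}.

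The geometric idea behind our proof is classical. Newton~\cite[Book~I, Lemmas~II and~III]{Newton} observed that the inscribed and circumscribed staircases of a monotone curve differ in area by at most a single rectangle. Relations between the hypervolume and approximations of the nondominated set are studied by Bringmann and Friedrich~\cite{BF}. Warnow~\cite[Theorem~6.5]{Warnow} compares a dominated set with a translate of itself in order to relate the hypervolume deficit to the additive $\varepsilon$-indicator. Our translation is parallel to a coordinate axis, which corresponds to an additive form of the one-exact approximations of Herzel et al.~\cite{HBRTV}. What we add is the observation that such a translation gives exactly the constant of~\cite{KT} and accounts for both sources of error in the algorithm.

\section{Fundamentals}\label{sec:fund}

Let $S\neq\emptyset$ be a finite set of scenarios and $\X\ne\emptyset$ the set of first-stage decisions. For $s\in S$ and $x\in\X$, let $\Y^s(x)$ be the possibly empty set of second-stage decisions. Two nonnegative objectives $f^s=(f_1^s,f_2^s)$ are to be minimized, and we write
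\[
Q^s(x)\coloneqq\{f^s(x,y):y\in\Y^s(x)\}\subseteq\R^2_{\ge0}
\]
for the set of attainable points. Vectors are compared componentwise, $[n]\coloneqq\{1,\dots,n\}$, and $r=(r_1,r_2)\in\R^2_{>0}$ is a fixed \emph{reference point}.

In~\cite{KT}, the feasible sets and objectives are those of linear mixed-integer programs; our proofs do not use this structure. As there, every master problem and lexicographic problem that an algorithm solves is assumed to be infeasible or to have an optimal solution.

\subsection{Bi-objective optimization}

A point $q\in Q^s(x)$ is \emph{nondominated} if no other $q'\in Q^s(x)$ satisfies $q'\le q$. The set of these points is denoted by $\PND^s(x)$. Following~\cite{KT}, we assume \emph{external stability}: each $q\in Q^s(x)$ satisfies $p\le q$ for some $p\in\PND^s(x)$.

\begin{definition}
The \emph{dominated region} and the \emph{hypervolume} of a set $P\subseteq\R^2_{\ge0}$ are\footnote{The set $R(P)$ is Lebesgue measurable: it consists of the part of $[0,r_1]\times[0,r_2]$ strictly above the graph of a monotone extended-real-valued function and of a subset of this graph, which is a null set.}
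\[
R(P)\coloneqq\{u\in\R^2:p\le u\le r\text{ for some }p\in P\},\qquad \HV(P)\coloneqq\area(R(P)).
\]
For $s\in S$ and $x\in\X$, we put $R^s(x)\coloneqq R(\PND^s(x))$ and $\HV^s(x)\coloneqq\area(R^s(x))$.
\end{definition}

By external stability, $R^s(x)=R(Q^s(x))$. Hence, with the constant
\[
H\coloneqq\sup\bigl(\{0\}\cup\{r_2-q_2: s\in S,\ x\in\X,\ q\in Q^s(x),\ q_1\le r_1\}\bigr)\in[0,r_2],
\]
we have
\begin{equation}\label{eq:box}
R^s(x)\subseteq[0,r_1]\times[r_2-H,r_2]\qquad\text{for all }s\in S,\ x\in\X .
\end{equation}
Both of our error estimates come from the next lemma.

\begin{lemma}[Translation]\label{lem:shift}
Let $s\in S$, $x\in\X$, and $c>0$. If a measurable set $A\subseteq\R^2$ contains $u+(c,0)$ for every $u\in R^s(x)$ with $u_1+c\le r_1$, then
\[
\HV^s(x)\le\area(A)+cH .
\]
\end{lemma}
\begin{proof}
The hypothesis and~\eqref{eq:box} give
\[
R^s(x)+(c,0)\;\subseteq\;A\cup\bigl([r_1,r_1+c]\times[r_2-H,r_2]\bigr),
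\]
and translations preserve area.
\end{proof}

First-stage decisions are evaluated by the lexicographic version of the \emph{epsilon-constraint method}~\cite{HLW} with a step size $\delta>0$. It returns a set $P^s_\delta(x)$, which is empty if $Q^s(x)=\emptyset$ and is otherwise obtained as follows:
\begin{enumerate}
\item Record the point $\hat p$ that lexicographically minimizes $(q_1,q_2)$ over $q\in Q^s(x)$. Set $\varepsilon\gets\sup\{q_1:q\in Q^s(x)\}$, which may be $+\infty$.
\item While $\varepsilon\ge\hat p_1$, record the point $p$ that lexicographically minimizes $(q_2,q_1)$ over all $q\in Q^s(x)$ with $q_1\le\varepsilon$, and set $\varepsilon\gets p_1-\delta$.
\end{enumerate}
The loop ends, since $\varepsilon$ is finite after the first pass and drops by at least~$\delta$ in each later pass. Every recorded point is nondominated, since a point dominating it would be a better solution of the same lexicographic problem.

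\begin{lemma}\label{lem:eps}
For all $s\in S$ and $x\in\X$,
\[
0\le\HV^s(x)-\HV(P^s_\delta(x))\le\delta H .
\]
If the first coordinates of any two distinct points of $\PND^s(x)$ differ by at least~$\delta$, then $P^s_\delta(x)=\PND^s(x)$.
\end{lemma}
\begin{proof}
The first inequality holds because $P^s_\delta(x)\subseteq\PND^s(x)$. Let $q\in Q^s(x)$. We have $\varepsilon\ge q_1$ before the loop and $\varepsilon<q_1$ after it. The point~$p$ recorded in the pass in which $\varepsilon$ falls below~$q_1$ satisfies
\[
p_2\le q_2\qquad\text{and}\qquad p_1<q_1+\delta .
\]
So $q\le u$ implies $p\le u+(\delta,0)$, and Lemma~\ref{lem:shift} applies with $c=\delta$ and $A=R(P^s_\delta(x))$. If $q$ is nondominated and $p\ne q$, then $p_2\le q_2$ forces $q_1<p_1<q_1+\delta$. This is impossible under the separation hypothesis, so then $q=p$ is recorded.
\end{proof}

\subsection{Bi-objective two-stage robust optimization}

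The \emph{overall problem} asks for a first-stage decision whose smallest hypervolume over the scenarios is as large as possible. Its value is
\[
\OPT\coloneqq\sup_{x\in\X}\,\min_{s\in S}\HV^s(x)\in[0,r_1r_2].
\]
We do not need this supremum to be attained.

\section{Algorithm}\label{sec:alg}

Section~\ref{sec:outline} recalls the algorithm of~\cite{KT}, and Section~\ref{sec:master} its master problem. We prove the certificate in Section~\ref{sec:gap}, and correctness and termination in Section~\ref{sec:term}.

\subsection{Algorithm outline}\label{sec:outline}

For a \emph{slab width} $w\in(0,r_1]$, the error term of~\cite{KT} is, in our notation,
\[
\EMmax\coloneqq wH .
\]
Algorithm~\ref{alg:main} maintains $w$ and a nonempty subset $D\subseteq S$. In each iteration, it solves the master problem $\MAS_D$ and evaluates the resulting decision in all scenarios. It then stops, reduces~$w$, or enlarges~$D$. The master problem and the activated area $\AA(\cdot)$ depend on the current width and are defined in Section~\ref{sec:master}.

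\begin{algorithm}[ht]
\caption{Slab decomposition algorithm of Kager and Thielen~\cite{KT}}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Subset $\emptyset\ne D\subseteq S$, target gap $\TG\in[0,1)$, width $w_0\in(0,r_1]$, factors $0<\alpha_{\min}<\sigma<1$, step size $\delta>0$.
\State $w\gets w_0$. If $H=0$, \textbf{return} ``$\OPT=0$''.
\Loop
\State If $\MAS_D$ is infeasible, \textbf{return} ``$\OPT=0$''.
\State Compute a master solution $(\tilde x,\tilde z)$ of $\MAS_D$.
\State $\HV^s_{\LB}(\tilde x)\gets\HV(P^s_\delta(\tilde x))$ and $\AA^s_{\LB}(\tilde x)\gets\AA(P^s_\delta(\tilde x))$ for all $s\in S$.
\State $\LB\gets\min_{s\in S}\HV^s_{\LB}(\tilde x)$ and $\UB\gets\tilde z+wH$.
\If{$\UB\le(1+\TG)\,\LB$}\label{line:stop}
\State \Return $\tilde x$.
\ElsIf{$\AA^s_{\LB}(\tilde x)\ge\tilde z$ for all $s\in S\setminus D$}\label{line:branch}
\State $w\gets\alpha w$, where $\alpha=\max\bigl\{\sigma\cdot\frac{(1+\TG)\LB-\tilde z}{wH},\,\alpha_{\min}\bigr\}$. \Comment{refinement}
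\Else
\State Among all $s\in S\setminus D$ with $\AA^s_{\LB}(\tilde x)<\tilde z$, add one with least $\HV^s_{\LB}(\tilde x)$ to $D$.
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

In~\cite{KT}, the test in Line~\ref{line:stop} is written as $\UB/\LB-1\le\TG$ and is declared to fail if $\LB=0$. The two forms agree because $\UB\ge wH>0$ inside the loop.

\subsection{Slab decomposition and master problem}\label{sec:master}

Let $n\coloneqq\lfloor r_1/w\rfloor$ and $t^i\coloneqq r_1-(n-i+1)w$ for $i\in[n]$. These positions have spacing~$w$ and satisfy $0\le t^1<w$ and $t^n=r_1-w$. The $i$-th \emph{slab} is $[t^i,t^i+w]\times[0,r_2]$. For $P\subseteq\R^2_{\ge0}$, define the height available in slab~$i$ and the \emph{activated area} by
\[
g^i(P)\coloneqq\sup\bigl(\{0\}\cup\{r_2-p_2:p\in P,\ p_1\le t^i\}\bigr)\in[0,r_2],\qquad
\AA(P)\coloneqq w\sum_{i=1}^n g^i(P).
\]
For $P=P^s_\delta(x)$, this is the value computed in~\cite[Appendix~B]{KT}. We abbreviate $\AA^s(x)\coloneqq\AA(Q^s(x))$.

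Let $G^s$ be the set of all $i\in[n]$ such that $q\le(t^i,r_2)$ for some $x\in\X$ and $q\in Q^s(x)$. The \emph{master problem} $\MAS_D$ maximizes $z$ over $z\in\R$, $x\in\X$, and variables $y^{s,i}\in\Y^s(x)$, $h^{s,i}\ge0$, $a^{s,i}\in\{0,1\}$ for $s\in D$ and $i\in G^s$, subject to
\begin{subequations}
\begin{align}
z&\le w\textstyle\sum_{i\in G^s}h^{s,i} &&\forall s\in D,\label{eq:ma}\\
h^{s,i}&\le r_2\,a^{s,i} &&\forall s\in D,\ i\in G^s,\label{eq:mb}\\
f_1^s(x,y^{s,i})&\le(1-a^{s,i})\,r_1+a^{s,i}\,t^i &&\forall s\in D,\ i\in G^s,\label{eq:mc}\\
f_2^s(x,y^{s,i})&\le r_2-h^{s,i} &&\forall s\in D,\ i\in G^s.\label{eq:md}
\end{align}
\end{subequations}
The constraints $a^{s,i}\le a^{s,i+1}$ for $i\in G^s\setminus\{n\}$ may be added, as in~\cite{KT}. A \emph{master solution} is an optimal solution, of which we display only the components $(\tilde x,\tilde z)$. Note that $\tilde z\ge0$, since resetting $z$ to zero never violates a constraint.

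\begin{lemma}\label{lem:master}
Let $\emptyset\ne D\subseteq S$.
\begin{enumerate}
\item[(a)] Every feasible solution of $\MAS_D$ satisfies $z\le\AA^s(x)$ for all $s\in D$.
\item[(b)] If $x\in\X$ satisfies $\HV^s(x)>0$ for all $s\in D$, then $\MAS_D$ is feasible and its value is at least $\min_{s\in D}\AA^s(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $g^{s,i}\coloneqq g^i(Q^s(x))$.

(a) If $h^{s,i}>0$, then $a^{s,i}=1$ by~\eqref{eq:mb}, so \eqref{eq:mc} and~\eqref{eq:md} give $h^{s,i}\le g^{s,i}$. Now apply~\eqref{eq:ma}.

(b) Fix $\theta\in(0,1)$ and let $s\in D$. Whenever $g^{s,i}>0$, choose $y^{s,i}\in\Y^s(x)$ with $f^s(x,y^{s,i})\le(t^i,\,r_2-\theta g^{s,i})$. This point shows that $i\in G^s$, and we set $a^{s,i}=1$ and $h^{s,i}=\theta g^{s,i}$. For the other $i\in G^s$, set $a^{s,i}=h^{s,i}=0$ and choose $y^{s,i}$ with $f^s(x,y^{s,i})\le r$, which is possible because $R^s(x)\ne\emptyset$. Together with $z=\theta\min_{s\in D}\AA^s(x)$, this is a feasible solution. It also meets the optional constraints, as $g^{s,i}$ is non-decreasing in~$i$. Let $\theta\to1$.
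\end{proof}

\subsection{Discretization error and optimality gap}\label{sec:gap}

We now apply the translation lemma with $c=w$; see Figure~\ref{fig:shift}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.05]
\foreach \xa/\ya in {1.4/2.3,2.4/1.5,3.4/1.5,4.4/0.9,5.4/0.9}
  {\filldraw[fill=black!13,draw=black!45] (\xa,\ya) rectangle (\xa+1,3);}
\filldraw[fill=blue!15,draw=black!45] (6.4,0.4) rectangle (7.4,3);
\draw[thick] (0.8,3)--(0.8,2.3)--(2.1,2.3)--(2.1,1.5)--(3.7,1.5)--(3.7,0.9)--(5.7,0.9)--(5.7,0.4)--(6.4,0.4)--(6.4,3)--cycle;
\draw[very thick,dashed,red!70!black] (1.8,3)--(1.8,2.3)--(3.1,2.3)--(3.1,1.5)--(4.7,1.5)--(4.7,0.9)--(6.7,0.9)--(6.7,0.4)--(7.4,0.4)--(7.4,3)--cycle;
\foreach \xa/\ya in {0.8/2.3,2.1/1.5,3.7/0.9,5.7/0.4,6.4/3} {\fill (\xa,\ya) circle (1.8pt);}
\node[above] at (6.4,3) {$r$};
\draw[<->] (7.7,0.4)--(7.7,3) node[midway,right] {$H$};
\draw[<->] (6.4,0.2)--(7.4,0.2) node[midway,below] {$w$};
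\draw[->] (0,-0.4)--(8.3,-0.4) node[right] {$f_1$};
\draw[->] (0,-0.4)--(0,3.4) node[left] {$f_2$};
\end{tikzpicture}
\caption{The region $R^s(x)$ (solid) contains the gray rectangles, whose total area is $\AA^s(x)$. Its translate by $(w,0)$ (dashed) is covered by them and by one more rectangle of area $\EMmax=wH$.}
\label{fig:shift}
\end{figure}

\begin{lemma}\label{lem:area}
We have $\AA(P)\le\HV(P)$ for all $P\subseteq\R^2_{\ge0}$, and
\[
\HV^s(x)\le\AA^s(x)+wH\qquad\text{for all }s\in S,\ x\in\X .
\]
\end{lemma}
\begin{proof}
The rectangles $B^i\coloneqq[t^i,t^i+w]\times[r_2-g^i(P),r_2]$, $i\in[n]$, have disjoint interiors and total area $\AA(P)$. Their interiors lie in $R(P)$ by the definition of $g^i(P)$, which proves the first claim.

Now let $P=Q^s(x)$, and let $u\in R^s(x)$ with $u_1+w\le r_1$, so that $0\le u_1\le t^n$. The smallest $i$ with $t^i\ge u_1$ satisfies $t^i\le u_1+w\le t^i+w$. Moreover, some $q\in P$ has $q\le u$, so $r_2-u_2\le r_2-q_2\le g^i(P)$. Thus $u+(w,0)\in B^i$, and Lemma~\ref{lem:shift} applies with $A=\bigcup_iB^i$.
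\end{proof}

This yields the main theorem of~\cite{KT}.

\begin{theorem}[{\cite[Theorem~3.5]{KT}}]\label{thm:bounds}
Let $\emptyset\ne D\subseteq S$, let $(\tilde x,\tilde z)$ be a master solution of $\MAS_D$, and let $\HV^s_{\LB}(\tilde x)\le\HV^s(\tilde x)$, $s\in S$, be arbitrary lower bounds. Then
\[
\min_{s\in S}\HV^s_{\LB}(\tilde x)\;\le\;\OPT\;\le\;\tilde z+\EMmax .
\]
\end{theorem}
\begin{proof}
The first inequality holds because $\tilde x\in\X$. For the second, since $\tilde z\ge0$, it suffices to consider $x\in\X$ with $\min_{s\in S}\HV^s(x)>0$. For such~$x$, Lemmas~\ref{lem:area} and~\ref{lem:master}(b) give
\[
\min_{s\in S}\HV^s(x)\;\le\;\min_{s\in D}\AA^s(x)+wH\;\le\;\tilde z+wH.\qedhere
\]
\end{proof}

The error term cannot be replaced by a smaller multiple of $\EMmax$. To see this, take one scenario whose only attainable point is $(r_1-\lambda w,0)$, where $0<\lambda<1$. Then $G^s=\emptyset$, $\tilde z=0$, and $H=r_2$, while $\OPT=\lambda\cdot\EMmax$.

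\subsection{Correctness and finite termination}\label{sec:term}

Consider a run of Algorithm~\ref{alg:main}, and let $\Delta\ge0$ satisfy
\begin{equation}\label{eq:Delta}
\HV^s(\tilde x)-\HV^s_{\LB}(\tilde x)\le\Delta\qquad\text{for all $s\in S$ and all $\tilde x$ evaluated in the run.}
\end{equation}
By Lemma~\ref{lem:eps}, one may always take $\Delta=\delta H$, and hence also the value $\delta r_2$ used in~\cite{KT}. The next statement is \cite[Proposition~3.8]{KT} with an iteration bound added. Termination follows because a refinement can only occur while $w$ exceeds a fixed threshold.

\begin{proposition}\label{prop:term}
\leavevmode
\begin{enumerate}
\item[(a)] If Algorithm~\ref{alg:main} returns $\tilde x$, then $\min_{s\in S}\HV^s(\tilde x)\ge\OPT/(1+\TG)$. If it returns ``$\OPT=0$'', then this is true, and every $x\in\X$ is optimal.
\item[(b)] If
\[
\gamma\coloneqq\frac{\TG}{1+\TG}\cdot\OPT-\Delta>0,
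\]
then Algorithm~\ref{alg:main} returns a first-stage decision after at most $|S|+k$ iterations, where $k\coloneqq\max\{0,\lceil\log_{1/\sigma}(w_0H/\gamma)\rceil\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) If $\tilde x$ is returned, Theorem~\ref{thm:bounds} and Line~\ref{line:stop} give
\[
\OPT\le\UB\le(1+\TG)\,\LB\le(1+\TG)\min_{s\in S}\HV^s(\tilde x).
\]
If $H=0$ or $\MAS_D$ is infeasible, then every $x\in\X$ has $\min_{s\in S}\HV^s(x)=0$, by~\eqref{eq:box} or by Lemma~\ref{lem:master}(b), respectively.

(b) Since $\gamma>0$ implies $\OPT>0$, part~(a) shows that $H>0$ and that the algorithm can stop only by returning a decision. Consider an iteration that refines. For $s\notin D$, Lemma~\ref{lem:area} and Line~\ref{line:branch} give $\HV^s_{\LB}(\tilde x)\ge\AA^s_{\LB}(\tilde x)\ge\tilde z$. For $s\in D$, Lemmas~\ref{lem:area} and~\ref{lem:master}(a) give $\HV^s(\tilde x)\ge\AA^s(\tilde x)\ge\tilde z$. With~\eqref{eq:Delta}, we obtain
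\begin{equation}\label{eq:refine}
\tilde z\le\LB+\Delta .
\end{equation}
The test in Line~\ref{line:stop} has failed, so $\LB<\UB/(1+\TG)$. Since $\UB\ge\OPT$, the width before the refinement satisfies
\[
wH=\UB-\tilde z\;\ge\;\UB-\LB-\Delta\;>\;\frac{\TG}{1+\TG}\cdot\UB-\Delta\;\ge\;\gamma .
\]
The failed test also means $(1+\TG)\LB-\tilde z<wH$, whence $\alpha<\sigma$. A $j$-th refinement therefore requires $\sigma^{j-1}w_0H>\gamma$, which implies $j\le k$. At most $|S|-1$ iterations add a scenario, and an iteration that neither refines nor adds a scenario is the last one.
\end{proof}

The proof also shows that $w$ never falls below $\min\{w_0,\alpha_{\min}\gamma/H\}$, which bounds the number of slabs in every master problem. Finally, we recover the conditions of~\cite[Corollary~3.9]{KT}, which do not refer to~$\OPT$.

\begin{corollary}\label{cor}
Let $\TG\in(0,1)$, and suppose that there are $\bar x\in\X$ and points $q^s\in Q^s(\bar x)$, $s\in S$, with $\eta_\ell\coloneqq\min_{s\in S}(r_\ell-q^s_\ell)>0$ for $\ell=1,2$. Under either of the following conditions, Algorithm~\ref{alg:main} stops and returns a decision $\tilde x$ with $\min_{s\in S}\HV^s(\tilde x)\ge\OPT/(1+\TG)$.
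\begin{enumerate}
\item[(a)] All hypervolume evaluations in the run are exact. This holds if distinct points of each evaluated nondominated set differ by at least~$\delta$ in the first coordinate, for example if all $f_1^s$ are integer-valued and $\delta\le1$.
\item[(b)] The step size satisfies $\delta H<\frac{\TG}{1+\TG}\,\eta_1\eta_2$. This holds if $\delta r_2<\frac{\TG}{1+\TG}\,\eta_1\eta_2$.
\end{enumerate}
\end{corollary}
\begin{proof}
Each $R^s(\bar x)$ contains a rectangle with side lengths $\eta_1$ and~$\eta_2$, so $\OPT\ge\eta_1\eta_2>0$. Apply Proposition~\ref{prop:term} with $\Delta=0$ in case~(a) and $\Delta=\delta H$ in case~(b). Lemma~\ref{lem:eps} justifies the latter choice and the sufficient condition in~(a).
\end{proof}

\section{Conclusion}\label{sec:concl}

We have reproved the certificate, the correctness, and the finite termination of the slab decomposition algorithm of Kager and Thielen. Its two approximations have the same effect: each keeps the second objective and gives up a bounded amount of the first, namely $w$ in the master problem and $\delta$ in the evaluation step. A translation by this amount shows that the lost area is at most that of one rectangle of height~$H$. Since the proofs do not use linearity, the guarantees also hold for nonlinear models whose subproblems can be solved to optimality.

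\end{document}
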